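\documentclass[10pt]{article}
\usepackage[nohead,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\DKL}[2]{D_{\mathrm{KL}}\!\left(#1 \,\middle\|\, #2\right)}

\begin{document}

\title{Bi-Lipschitz Diffusion Flows without Score Regularity:\\ A Sharp Dimension-Free Entropy Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
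Iske and Sch\"onlieb showed that the probability flow of a variance-preserving diffusion is bi-Lipschitz on time intervals over which the Lipschitz constant of the score is integrable, and deduced approximation theorems for normalizing flows. We replace score regularity by a bound on the relative entropy $\cH$ of the target with respect to the standard Gaussian. Outside one set of trajectories of mass $\varepsilon$, the flow between any two times in $[0,\infty]$ is bi-Lipschitz with constant $\exp(C\sqrt{\cH/\varepsilon}+C\cH/\varepsilon)$, where $C$ is universal. The bound involves no dimension, smoothness, stopping time or time horizon, and its exponent is optimal up to the value of $C$ in every dimension. It holds even when the derivative of the score is not integrable in space and time. For bounded perturbations of the Gaussian, switching the velocity off away from the retained trajectories gives a globally bi-Lipschitz flow with dimension-free constants. This yields universal approximation in $L^1$ with constants that depend only on the accuracy and on the tail of the likelihood ratio.
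\end{abstract}

\section{Introduction}

A normalizing flow describes a density through an invertible map to a Gaussian latent variable. Encoding and sampling are both stable when this map is bi-Lipschitz, and architectures such as invertible residual networks~(iResNets) enforce this property~\cite{Behrmann}. A score-based diffusion model also determines a map to the Gaussian, through its probability flow ODE~\cite{Song}. The stability of that map is dictated by the target.

Iske and Sch\"onlieb~\cite{IS} connect the two models. Their main theorem concerns the variance-preserving~(VP) diffusion of a target with finite second moment. If the score at time $t$ is globally Lipschitz with a locally integrable constant $L(t)$, then the flow from time $\delta>0$ to time $T<\infty$ is bi-Lipschitz with constant
\begin{equation}\label{eq:gronwall}
\exp\Big(\frac12\int_\delta^T(1+L(t))\,\d t\Big),
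\end{equation}
and its Gaussian pullback tends to the target in $L^1$ as $T\to\infty$ and $\delta\to0$. For smooth positive targets whose scores stay regular at $t=0$, they obtain Kullback--Leibler~(KL) convergence without early stopping.

The constant~\eqref{eq:gronwall} diverges in the limit in which the approximation becomes exact. For a target supported in a ball of radius $R$, the score bound in~\cite[Lemma~3]{IS} makes its logarithm of order $R^2/\delta$. Some divergence is unavoidable, because a global Lipschitz constant is set by the worst trajectory. The estimate does not tell us whether the instability affects a small part of the data or most of it. Nor does it tell us whether distortion accumulates over the scales of a rough density, or over the coordinates of a high-dimensional one.

\textbf{Contribution:} We show that the relative entropy $\cH$ of the target bounds the distortion of all but an $\varepsilon$-fraction of the data. On the remaining set, the exact VP flow over the whole interval $[0,\infty]$ has a bi-Lipschitz constant $L$ with
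\[
\log L\le C\big(\sqrt{\cH/\varepsilon}+\cH/\varepsilon\big).
\]
A matching lower bound holds for every dimension, every $\cH>0$ and every $\varepsilon\le1/4$. Nothing is assumed about the score. The proof uses cancellation between noise levels, which is lost when Gr\"onwall's lemma is applied to the norm of the score derivative. We then use the estimate to build globally bi-Lipschitz maps that agree with the VP flow on most of the mass.

\textbf{Organization:} Section~\ref{sec:setting} fixes the setting and compares our results with earlier work. The entropy bound and its optimality are stated in Section~\ref{sec:main}, and the global constructions in Section~\ref{sec:global}. The proofs are in the appendices.

\section{Motivation, Setting and Contributions}\label{sec:setting}

Let $p_H$ be a probability density function~(pdf) on $\R^n$, and let $\gamma$ be the standard Gaussian measure, with density $p_Z$. We identify densities with the measures they define. An invertible map $\varphi$ models $p_H$ by the \emph{Gaussian pullback} $(\varphi^{-1})_\#p_Z$. We call $\varphi$ \emph{$L$-bi-Lipschitz on $K$} if
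\[
L^{-1}|x-y|\le|\varphi(x)-\varphi(y)|\le L|x-y|\qquad\text{for all }x,y\in K.
\]
An exact transport from $p_H$ to $p_Z$ cannot in general have this property on a set of full mass, as any compactly supported target shows. We therefore ask how small $L$ can be when $p_H(K)\ge1-\varepsilon$.

\subsection{The Variance-Preserving~(VP) Process}

As in~\cite{IS}, we consider the diffusion $\d\xi_t=-\frac12\xi_t\,\d t+\d W_t$ with $\xi_0\sim p_H$. Put $a(t)=e^{-t/2}$ and $\sigma^2(t)=1-e^{-t}$. The associated semigroup is
\[
P_th(x)=\int h\big(a(t)x+\sigma(t)z\big)\,\d\gamma(z).
\]
With $f=p_H/p_Z$ and $f_t=P_tf$, the density of $\xi_t$ is $p_t=f_tp_Z$. We set $p_0=p_H$ and $p_\infty=p_Z$. The score is $s_t=\nabla\log p_t$, and the probability flow ODE is
\begin{equation}\label{eq:ode}
\frac{\d x}{\d t}=v_t(x),\qquad v_t(x)=-\tfrac12x-\tfrac12s_t(x)=-\tfrac12\nabla\log f_t(x).
\end{equation}
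For any initial law and all $s,t\in(0,\infty)$, its solution map $\varphi_{s\to t}$ is a smooth diffeomorphism that transports $p_s$ to $p_t$ (Lemma~\ref{lem:flow}).

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor, with inner product $\langle\cdot,\cdot\rangle$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_2$ is the norm of $L^2(\gamma)$. The letters $C$ and $c$ denote positive universal constants that may change from line to line. In particular, they do not depend on $n$.

\subsection{Related Literature}

\textbf{Lipschitz Transport Maps.} The flow~\eqref{eq:ode} appears in the work of Otto and Villani~\cite{OV}. Kim and Milman~\cite{KM} used it to generalize Caffarelli's contraction theorem~\cite{Caffarelli}. Dimension-free global Lipschitz bounds, uniform in the time horizon, are known for strongly log-concave targets and Gaussian convolutions of compactly supported measures~\cite{MS}, for bounded perturbations with a one-sided Hessian bound~\cite{Neeman}, and for log-Lipschitz perturbations~\cite{FMS,BP}. Like~\cite{IS}, these works integrate a pointwise bound on $\nabla^2\log f_t$ in time. Gw\'o\'zd\'z~\cite{Gwozdz} recently treated the Brenier map for log-Lipschitz perturbations. Some regularity is needed for all such results: for $n\ge2$, a density bounded above and below need not be the Jacobian of a bi-Lipschitz map~\cite{BK,McMullen}. For the Brenier map, dimension-free integral bounds on the derivative follow from the Monge--Amp\`ere equation~\cite{Cordero,Kolesnikov}. They rely on the derivative being symmetric and positive, which is not the case for the VP flow.

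\textbf{Flows of Rough Vector Fields.} Lipschitz estimates outside a set of small measure are central to the approach of Crippa and De Lellis~\cite{CDL} to DiPerna--Lions flows~\cite{DL}. Ambrosio, Bru\`e and Trevisan~\cite{ABT} developed dimension-free Gaussian versions of the underlying two-point inequalities. The form of our main estimate and the use of a two-point inequality come from this literature. These results require at least that the derivative of the velocity be integrable in space and time. Proposition~\ref{prop:diverge} shows that this can fail for~\eqref{eq:ode} even when $\frac12\le f\le\frac32$. Cont~\cite{Cont1,Cont2} applies DiPerna--Lions theory to probability flows and observes that a regular Lagrangian flow from time zero need not exist. This is consistent with our results, in which the starting point ranges over a set of full $p_H$-measure only.

\textbf{End-to-end Normalizing Flows.} Obstructions caused by bi-Lipschitz constraints are studied in~\cite{Cornish,Verine}. Universality is known for residual flows in maximum mean discrepancy~\cite{KC}, and for broad classes of invertible models in total variation~\cite{Ishikawa,ACZL}. The closest result is~\cite[Corollary~9]{IS}, which approximates any pdf in $L^1$ through the VP flow of a smoothed surrogate. Its Lipschitz bounds depend on the smoothing scale. Tracking these bounds, and deciding when a normalizing flow can reproduce the VP transport, are among the questions left open in~\cite{IS}.

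\subsection{Our Contributions}

\begin{itemize}
\item \textbf{An entropy bound for the exact flow.} Theorem~\ref{thm:main} bounds the bi-Lipschitz constant of the flow, and the Frobenius distance of its Jacobian from the identity, in terms of $\cH/\varepsilon$ alone. Corollary~\ref{cor:moment} applies it to every target with finite second moment.
\item \textbf{Optimality.} Proposition~\ref{prop:sharp} gives the matching lower bound. Proposition~\ref{prop:diverge} shows that integrating the size of the score derivative cannot give the theorem.
\item \textbf{Global maps with dimension-free constants.} Theorem~\ref{thm:gate} extends the flow of a bounded perturbation of the Gaussian from the retained set to all of $\R^n$. Corollary~\ref{cor:universal} deduces dimension-free universal approximation. Corollary~\ref{cor:resnet} represents the flow of any finite-entropy target by residual blocks on most of the mass.
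\end{itemize}
Table~\ref{tab:summary} lists the constants.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
\toprule
Assumption & Times & Domain & Bound on $\log L$ & Reference\\
\midrule
Lipschitz score & $[\delta,T]$ & $\R^n$ & $\frac12\int_\delta^T(1+L(t))\,\d t$ & \cite[Theorem~1]{IS}\\
Relative entropy $\cH$ & $[0,\infty]$ & mass $1-\varepsilon$ & $C(\sqrt{\cH/\varepsilon}+\cH/\varepsilon)$, sharp & Theorem~\ref{thm:main}\\
Second moment $M_2$ & $[\delta,\infty]$ & mass $1-\varepsilon$ & $C(M_2+n\log(2/\delta))/\varepsilon$ & Corollary~\ref{cor:moment}\\
$M^{-1}\le f\le M$ & $[0,\infty]$ & $\R^n$, gated flow & $CM^5/\varepsilon$ & Theorem~\ref{thm:gate}\\
\bottomrule
\end{tabular}
\caption{Bi-Lipschitz constants $L$ for the VP flow. The last three rows assume nothing about the score.}
\label{tab:summary}
\end{table}

\section{Main Results}\label{sec:main}

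We begin with the entropy bound, which is Part~II of the following theorem. Part~I gives a meaning to the flow at the two endpoints, and Part~III is the resulting approximation statement. The results of this section are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for every $n\ge1$ and every pdf $p_H$ on $\R^n$ with $\cH:=\DKL{p_H}{p_Z}<\infty$.
\begin{itemize}
\item[I] There are a Borel set $\Omega$ with $p_H(\Omega)=1$ and Borel maps $\varphi_{0\to t}:\Omega\to\R^n$, $t\in[0,\infty]$, with $(\varphi_{0\to t})_\#p_H=p_t$, such that $t\mapsto\varphi_{0\to t}(x)$ is continuous on $[0,\infty]$, starts at $x$ and solves~\eqref{eq:ode} on $(0,\infty)$. These properties determine the family up to a $p_H$-null set. Each $\varphi_{0\to t}$ is injective, so $\varphi_{s\to t}=\varphi_{0\to t}\circ\varphi_{0\to s}^{-1}$ is defined $p_s$-a.e.\ for all $s,t\in[0,\infty]$.
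\item[II] Let $\varepsilon\in(0,1)$ and
\begin{equation}\label{eq:L}
L=\exp\Big(C\sqrt{\cH/\varepsilon}+C\,\cH/\varepsilon\Big).
\end{equation}
There is a compact set $K\subset\Omega$ with $p_H(K)\ge1-\varepsilon$ such that, for all $s,t\in[0,\infty]$, the map $\varphi_{s\to t}$ is $L$-bi-Lipschitz on $K_s:=\varphi_{0\to s}(K)$. More precisely,
\begin{equation}\label{eq:pair}
\big|\varphi_{s\to t}(x)-\varphi_{s\to t}(y)-(x-y)\big|\le(L-1)|x-y|\qquad\text{for all }x,y\in K_s.
\end{equation}
For $s,t\in(0,\infty)$ we also have, in Frobenius norm,
\begin{equation}\label{eq:jac}
|\nabla\varphi_{s\to t}(x)-I_n|\le L-1\qquad\text{for all }x\in K_s.
\end{equation}
\item[III] For every $T\in(0,\infty)$, \ $\DKL{p_H}{(\varphi_{0\to T}^{-1})_\#p_Z}=\DKL{p_T}{p_Z}\le e^{-T}\cH$.
\end{itemize}
\end{theorem}

One set $K$ serves for all pairs of times and all pairs of points, whatever their distance. The target may be discontinuous and unbounded, and it may vanish on a dense open set. By~\eqref{eq:jac}, at most $(L-1)^2/\eta^2$ singular values of the Jacobian differ from $1$ by more than $\eta$, in any dimension.

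Every bounded density with finite second moment has finite relative entropy. Part~III therefore contains the KL convergence in~\cite[Corollary~2]{IS}, without the positivity, the $C^2$ bounds and the score bounds assumed there. If we allow early stopping, the theorem applies to all targets of~\cite[Theorem~1]{IS} and also to singular measures.

\begin{corollary}\label{cor:moment}
Let the initial law be any probability measure with finite second moment $M_2$, and let $\delta\in(0,1]$ and $\varepsilon\in(0,1)$. There is a compact set of $p_\delta$-mass at least $1-\varepsilon$ on which all maps $\varphi_{\delta\to T}$, $T\in[\delta,\infty]$, are bi-Lipschitz with constant
\[
e^{CM_2/\varepsilon}\,(2/\delta)^{Cn/\varepsilon}.
\]
If the initial law has a density $p_H$, then $\lim_{\delta\to0}\lim_{T\to\infty}\|p_H-(\varphi_{\delta\to T}^{-1})_\#p_Z\|_{L^1}=0$.
\end{corollary}

Thus the growth in $1/\delta$ is polynomial on most of the mass, even for singular data. Next we show that~\eqref{eq:L} cannot be improved in either of its two regimes.

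\begin{proposition}\label{prop:sharp}
For all $n\ge1$, $\cH>0$ and $\varepsilon\in(0,1/4]$ there is a pdf $p_H$ on $\R^n$ with $\DKL{p_H}{p_Z}\le\cH$ and the following property. If $\varphi_{0\to\infty}$ is $L$-Lipschitz on a Borel set of $p_H$-mass at least $1-\varepsilon$, then
\[
\log L\ge\tfrac1{22}\big(\sqrt{\cH/\varepsilon}+\cH/\varepsilon\big).
\]
\end{proposition}

One might try to prove Theorem~\ref{thm:main} by replacing the supremum over space in~\eqref{eq:gronwall} with an average. That quantity can still be infinite.

\begin{proposition}\label{prop:diverge}
There is a pdf on $\R$ with $\frac12p_Z\le p_H\le\frac32p_Z$ and $\int_0^1\int_\R|\partial_xs_t(x)|\,p_t(x)\,\d x\,\d t=\infty$.
\end{proposition}

The proof of Theorem~\ref{thm:main} uses the logarithm of the noise level as its clock. In this clock, the derivative of the velocity is $-A+O(k)$. Here $k\ge0$ is a local rate of entropy dissipation, whose total mean is at most $\cH/4$, and $A$ is a matrix field of size $\sqrt k$. So $A$ is square integrable along typical trajectories, but need not be integrable. We absorb it into a change of variables $I_n+U$ along each trajectory, and keep $U$ small by a restoring force. Apart from integrable errors, distortion accumulates only through this force. A Gaussian integration by parts shows that its total strength is controlled by $k$ rather than by $\sqrt k$.

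Removing a non-integrable coefficient by a near-identity change of variables is classical for linear ODEs~\cite{HL}, and the restoring force is modeled on the penalization of reflected diffusions. The estimate that makes these devices work here is Lemma~\ref{lem:corrector}.

\section{Connection to Globally Bi-Lipschitz Normalizing Flows}\label{sec:global}

By Kirszbraun's theorem, the sampler $\varphi_{\infty\to0}$ extends from $K_\infty$ to a map $\Psi$ on $\R^n$ with the Lipschitz constant~\eqref{eq:L}, and then $\|p_H-\Psi_\#p_Z\|_{L^1}\le2\varepsilon$. A normalizing flow must also be invertible on the whole space. For bounded perturbations of the Gaussian, this can be arranged by multiplying the velocity by a scalar gate. The proofs for this section are in Appendix~\ref{app:global}.

\begin{theorem}\label{thm:gate}
Let $M^{-1}p_Z\le p_H\le Mp_Z$, let $\varepsilon\in(0,1)$, and let $K$ be the set from Theorem~\ref{thm:main}. There is a continuous function $\vartheta:(0,\infty)\times\R^n\to[0,1]$, smooth in space, such that the flow $\hat\varphi_{s\to t}$ of $\vartheta_tv_t$ extends to all $s,t\in[0,\infty]$ and has the following properties.
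\begin{itemize}
\item[I] $\hat\varphi_{s\to t}$ is a homeomorphism of $\R^n$ that is $\exp(CM^5/\varepsilon)$-bi-Lipschitz on all of $\R^n$. It is a $C^\infty$-diffeomorphism for $s,t\in(0,\infty)$.
\item[II] $\hat\varphi_{s\to t}=\varphi_{s\to t}$ on $K_s$.
\end{itemize}
\end{theorem}

As in~\cite[Corollary~9]{IS}, a general target can be replaced by a surrogate. Here it is enough to truncate the likelihood ratio, so no smoothing scale enters the constant.

\begin{corollary}\label{cor:universal}
Let $p_H$ be any pdf and $\varepsilon\in(0,1)$. Choose $M\ge2/\varepsilon$ with $\int(p_H-\frac M2p_Z)_+\,\d x\le\varepsilon$. Then there is a $C^\infty$-diffeomorphism $\Phi$, given by a gated VP flow, that is $\exp(CM^5/\varepsilon)$-bi-Lipschitz on $\R^n$ and satisfies
\[
\|p_H-(\Phi^{-1})_\#p_Z\|_{L^1}\le7\varepsilon.
\]
If $\DKL{p_H}{p_Z}\le\cH$, one may take $M=2e^{(\cH+1)/\varepsilon}$ in every dimension.
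\end{corollary}

Finally, every finite-entropy target admits a global $C^1$ representation with no surrogate. It has the form of an iResNet with general $C^1$ residual functions. We do not bound its depth.

\begin{corollary}\label{cor:resnet}
Let $\DKL{p_H}{p_Z}<\infty$ and $\varepsilon,\eta\in(0,1)$. There are $C^1$ maps $g_1,\dots,g_N:\R^n\to\R^n$ with $\Lip(g_j)\le\eta$ such that the bi-Lipschitz $C^1$-diffeomorphism
\[
\Phi=(\Id+g_N)\circ\dots\circ(\Id+g_1)
\]
equals $\varphi_{0\to\infty}$ on a set of $p_H$-mass at least $1-\varepsilon$. The density $(\Phi^{-1})_\#p_Z$ equals $p_H$ almost everywhere on that set. In particular, $\|p_H-(\Phi^{-1})_\#p_Z\|_{L^1}\le2\varepsilon$.
\end{corollary}

\section{Conclusion}

Among targets of relative entropy at most $\cH$, the worst logarithmic distortion of the VP flow on a best set of mass $1-\varepsilon$ has order $\sqrt{\cH/\varepsilon}+\cH/\varepsilon$, in every dimension. For such targets, the divergence of score-based Lipschitz bounds as $\delta\to0$ and $T\to\infty$ does not reflect the behavior of most trajectories.

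Several questions remain. We do not claim that the global constants in Section~\ref{sec:global} are optimal, and we do not know whether the flow on $K$ always has a global bi-Lipschitz extension with the constant~\eqref{eq:L}. A bound $N\le C_\eta(1+\cH/\varepsilon)$ in Corollary~\ref{cor:resnet} would be a natural form of such a result. All our statements concern the exact score, and their stability under score estimation is open.

\appendix
\numberwithin{equation}{section}

\section{Proofs of Section~\ref{sec:main}}\label{app:main}

The proofs rest on Lemma~\ref{lem:interval}. That lemma is established in Appendix~\ref{app:aux}, which can be read first. Throughout the appendices we work on the probability space $(\R^n,p_1)$ and put $X_t=\varphi_{1\to t}$ for $t\in(0,\infty)$. Then $X_t\sim p_t$, and we identify each point of the probability space with its trajectory. If $\cH<\infty$, almost every trajectory has limits $X_0\sim p_H$ and $X_\infty\sim p_Z$, by Lemma~\ref{lem:local}(iv).

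\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
I: Apply Lemma~\ref{lem:interval} on $[0,\infty]$ with $\varepsilon=2^{-i}$ to obtain compact sets $G_i$. The compact sets $G_j'=\bigcap_{i\ge j}G_i$ increase to a set $\Omega'$ of probability one. Each $X_t$, $t\in[0,\infty]$, is bi-Lipschitz on each $G_j'$. Hence it is injective on $\Omega'$, with $\sigma$-compact image and Borel inverse. Put
\[
\Omega=X_0(\Omega'),\qquad\varphi_{0\to t}=X_t\circ(X_0|_{\Omega'})^{-1}.
\]
This family has the stated properties.

Let $\psi_t$ be another Borel family of continuous solution curves with $\psi_0=\Id$ and $(\psi_t)_\#p_H=p_t$. For $p_H$-a.e.\ $x$ we have $\psi_1(x)\in\Omega'$. Uniqueness for~\eqref{eq:ode} at positive times and continuity give $\psi_t(x)=X_t(\psi_1(x))$ for all $t\in[0,\infty]$. Taking $t=0$ shows that $\psi_1(x)=(X_0|_{\Omega'})^{-1}(x)$. Thus $\psi_t(x)=\varphi_{0\to t}(x)$ for all $t$.

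II: Let $G$ be given by Lemma~\ref{lem:interval} on $[0,\infty]$ with $\varepsilon/2$ in place of $\varepsilon$. The energy of this interval is at most $\cH/4$. For large $j$, the set $K=X_0(G\cap G_j')$ is compact, has mass at least $1-\varepsilon$, and satisfies~\eqref{eq:pair} and~\eqref{eq:jac}. Inequality~\eqref{eq:pair} gives the upper Lipschitz bound, and exchanging $s$ and $t$ gives the lower one.

III: Since $p_T>0$, the set $\varphi_{0\to T}(\Omega)$ has full measure for both $p_T$ and $p_Z$. The KL divergence is invariant under Borel isomorphisms, which gives the equality. The inequality is the entropy decay implied by the Gaussian logarithmic Sobolev inequality~\cite[Chapter~5]{BGL}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:moment}}

\begin{proof}
The law $p_\delta$ is a mixture of the Gaussians $\mathcal N(a(\delta)y,\sigma^2(\delta)I_n)$, and $\sigma^2(\delta)\ge\delta/2$. By convexity,
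\[
\DKL{p_\delta}{p_Z}\le\tfrac12\Big(a^2(\delta)M_2+n\big(\sigma^2(\delta)-1-\log\sigma^2(\delta)\big)\Big)\le\tfrac12\big(M_2+n\log(2/\delta)\big).
\]
The VP flow with initial density $p_\delta$ is the original flow shifted in time by $\delta$. Apply Theorem~\ref{thm:main} to it. The last bound is at least $\frac12\log2$, so the square root in~\eqref{eq:L} can be absorbed. By Part~III and Pinsker's inequality, $(\varphi_{\delta\to T}^{-1})_\#p_Z\to p_\delta$ in $L^1$ as $T\to\infty$. Finally, $p_\delta\to p_H$ in $L^1$, because $P_t$ is strongly continuous on $L^1(\gamma)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Define $\theta>0$ by $\min\{\theta,\theta^2\}=\cH/(11\varepsilon)$. Let $S=\{|x_1|<d\}$ be the slab with $\gamma(S)=2\varepsilon e^{-\theta}$. Put $f=e^\theta$ on $S$ and $f=(1-2\varepsilon)/(1-\gamma(S))\le1$ elsewhere. Then $p_H=fp_Z$ is a pdf with $p_H(S)=2\varepsilon$ and $\DKL{p_H}{p_Z}\le2\varepsilon\theta$. For $\theta\le1$ we also have
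\[
\DKL{p_H}{p_Z}\le\int(f-1)^2\,\d\gamma=\frac{2\varepsilon e^\theta(1-e^{-\theta})^2}{1-2\varepsilon e^{-\theta}}\le4e\,\varepsilon\theta^2\le11\varepsilon\theta^2.
\]
In both cases $\DKL{p_H}{p_Z}\le\cH$.

The velocity depends only on $x_1$ and moves only that coordinate. One-dimensional flows preserve order. Hence $\varphi_{0\to\infty}(x)=(g(x_1),x_2,\dots,x_n)$ almost everywhere, where $g$ is the increasing rearrangement of the first marginal onto the standard Gaussian. By symmetry,
\[
\int_0^{g(r)}e^{-y^2/2}\,\d y=e^\theta\int_0^re^{-y^2/2}\,\d y\qquad\text{for }|r|<d.
\]
So $|g(r)|\ge|r|$ and $g'(r)=e^{\theta+(g(r)^2-r^2)/2}\ge e^\theta$ on this interval. A set of mass at least $1-\varepsilon$ meets $S$ in positive measure. By Fubini's theorem, it contains two points of $S$ that differ only in their first coordinate and at which the formula for $\varphi_{0\to\infty}$ holds. Therefore
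\[
\log L\ge\theta=\max\Big\{\sqrt{\cH/(11\varepsilon)},\ \cH/(11\varepsilon)\Big\}\ge\tfrac1{22}\big(\sqrt{\cH/\varepsilon}+\cH/\varepsilon\big).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:diverge}}

\begin{proof}
We use the complex Riesz products of Salem and Zygmund, see~\cite{Zygmund}. The functions
\[
R_N(x)=\operatorname{Im}\prod_{j=1}^N\big(1+ij^{-1}\cos(4^jx)\big)
\]
are bounded by $\prod_{j\ge1}(1+j^{-2})^{1/2}\le2$. An integer has at most one representation as a signed sum of distinct powers of $4$. So the coefficient of $\cos(4^jx)$ in $R_N$ is $1/j$ for $j\le N$. Let $R$ be a weak-$*$ limit point of $(R_N)$, and put $f=1+\frac18(R-\int R\,\d\gamma)$. Then $\frac12\le f\le\frac32$ and $\int f\,\d\gamma=1$.

We have $f_t(x)=h_t(a(t)x)$, where the $2\pi$-periodic function $h_t$ is the convolution of $f$ with $\mathcal N(0,\sigma^2(t))$. For $16^{-j-1}\le t\le16^{-j}$, the Fourier coefficient of $h_t''$ at frequency $4^j$ has modulus at least $c\,16^j/j$. The Gaussian density is bounded below on $[0,2\pi/a(1)]$, so $\int|f_t''|\,\d\gamma\ge c\,16^j/j$ for these $t$. Summing over $j$ gives $\int_0^1\int|f_t''|\,\d\gamma\,\d t=\infty$. On the other hand,
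\[
(\partial_xs_t+1)f_t=f_t''-(f_t')^2/f_t,
\]
and the last term is integrable with respect to $\d\gamma\,\d t$ by~\eqref{eq:debruijn}.
\end{proof}

\section{Proofs of Section~\ref{sec:global}}\label{app:global}

\subsection{Proof of Theorem~\ref{thm:gate}}

\begin{proof}
\emph{Step 1: Bounds on the velocity.} Put $\varsigma=\sigma/a=\sqrt{e^t-1}$ and use the time variable $\tau=\log\varsigma$. Since $\d\tau=\d t/(2\sigma^2)$, the velocity becomes $\tilde v=-\sigma^2\nabla\log f_t$. Let $\pi$ be the probability measure with density $z\mapsto f(a(x+\varsigma z))/f_t(x)$ with respect to $\gamma$. Differentiating the Gaussian kernel gives
\[
\varsigma\nabla\log f_t=\int z\,\d\pi,\qquad\varsigma^2\nabla^2\log f_t=\Cov(\pi)-I_n,
\]
and $\varsigma^3\nabla^3\log f_t$ is the third central moment tensor of $\pi$. We have $M^{-2}\gamma\le\pi\le M^2\gamma$. Hence $\Cov(\pi)\succeq M^{-2}I_n$, and the first three absolute moments of $\pi$ in any unit direction are at most $CM^2$. With $\Lambda=CM^2\ge1$, it follows that $|v_t|\le\Lambda/\varsigma$ and
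\begin{equation}\label{eq:bounded}
|\tilde v|\le\Lambda\varsigma,\qquad\|\nabla\tilde v\|\le\Lambda,\qquad\nabla\tilde v\preceq(1-M^{-2})I_n,\qquad\|\nabla\tilde v(x)-\nabla\tilde v(y)\|\le\Lambda\frac{|x-y|}{\varsigma}.
\end{equation}

\emph{Step 2: The gate.} The function $d_t(x)=\operatorname{dist}(x,K_t)/\varsigma$ is continuous on $(0,\infty)\times\R^n$. Let $\zeta$ equal $1$ on $[0,8\Lambda]$, equal $0$ on $[12\Lambda,\infty)$, and be affine in between. Let $\vartheta_t$ be the spatial mollification of $\zeta\circ d_t$ at radius $4\Lambda\varsigma$. Then
\[
\vartheta_t=1\ \text{on }\{d_t\le4\Lambda\},\qquad\vartheta_t=0\ \text{on }\{d_t\ge16\Lambda\},\qquad|\nabla\vartheta_t|\le(4\Lambda\varsigma)^{-1}.
\]
In particular, $\|\nabla(\vartheta\tilde v)\|\le2\Lambda$. At times in $(0,\infty)$, the gated flow therefore consists of smooth diffeomorphisms, and it satisfies~II.

\emph{Step 3: The Jacobian.} Fix $0<s<t<\infty$ and any gated trajectory $Y$ on $[s,t]$. All times below are restricted to this interval. As long as $d(Y)>16\Lambda$, the Jacobian along $Y$ is the identity. Suppose that $\tau_0$ is the first time with $d(Y)\le16\Lambda$. Choose a VP trajectory $X$ starting in $K$ such that $\rho=|Y-X|/\varsigma$ satisfies $\rho(\tau_0)\le16\Lambda$.

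By~\eqref{eq:bounded}, $\d\rho/\d\tau\le-\rho+2\Lambda$. For $\tau\ge\tau_0+2$ this gives $\rho\le2\Lambda+14e^{-2}\Lambda<4\Lambda$. From then on the gate equals $1$ near $Y$, so $Y$ is a VP trajectory and $\d\rho/\d\tau\le-M^{-2}\rho$. Let $L$ be the constant~\eqref{eq:L}, and put $\tau_1=\tau_0+2+M^2\log(4\Lambda^2M^2L)$. Then
\[
\int_{\tau\ge\tau_1}\|\nabla\tilde v(Y)-\nabla\tilde v(X)\|\,\d\tau\le4\Lambda^2M^2e^{-(\tau_1-\tau_0-2)/M^2}=\frac1L.
\]
By~\eqref{eq:jac}, the propagator of the linearized equation along $X$ has operator norm at most $L$ between any two times. Duhamel's formula and Gr\"onwall's lemma now bound the propagator along $Y$ by $eL$ between any two times after $\tau_1$, in either direction. On $[\tau_0,\tau_1]$ we use $\|\nabla(\vartheta\tilde v)\|\le2\Lambda$. Since $\cH\le\log M$, we have $\log L\le C(1+\log M)/\varepsilon$. Hence, at every point of $\R^n$,
\[
\big\|(\nabla\hat\varphi_{s\to t})^{\pm1}\big\|\le eL\exp\big(2\Lambda(\tau_1-\tau_0)\big)\le\exp(CM^5/\varepsilon).
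\]

\emph{Step 4: The endpoints.} The bound $|\vartheta_tv_t|\le\Lambda/\varsigma$ is integrable over $t\in(0,\infty)$. Together with Step~3, this shows that $\hat\varphi_{s\to t}$ converges uniformly when $s$ or $t$ tends to $0$ or $\infty$. The Lipschitz bounds, the identity $\hat\varphi_{t\to s}\circ\hat\varphi_{s\to t}=\Id$ and property~II pass to the limit.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:universal}}

\begin{proof}
Put $\tilde f=(1-\varepsilon)\min\{f,M/2\}+\eta$, where the constant $\eta$ is chosen so that $\int\tilde f\,\d\gamma=1$. Then $\varepsilon\le\eta\le\min\{1,2\varepsilon\}$. Hence $M^{-1}\le\tilde f\le M$, and $\tilde p=\tilde fp_Z$ satisfies $\|p_H-\tilde p\|_{L^1}\le2\eta\le4\varepsilon$.

Apply Theorem~\ref{thm:gate} to $\tilde p$ and take $\Phi=\hat\varphi_{\delta\to T}$. By property~II, $\|\Phi_\#\tilde p_\delta-\tilde p_T\|_{L^1}\le2\varepsilon$. Diffeomorphisms preserve $L^1$ distances between densities, so
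\[
\|p_H-(\Phi^{-1})_\#p_Z\|_{L^1}\le6\varepsilon+\|\tilde p-\tilde p_\delta\|_{L^1}+\|\tilde p_T-p_Z\|_{L^1}.
\]
This is at most $7\varepsilon$ for small $\delta$ and large $T$. For the last claim, note that $\int f\log_+f\,\d\gamma\le\cH+1$. This gives $\int(f-M/2)_+\,\d\gamma\le(\cH+1)/\log(M/2)=\varepsilon$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:resnet}}

\begin{proof}
We use the following consequence of Whitney's extension theorem~\cite[Section~6.6]{EG}. There is a constant $C_n\ge1$ such that every Lipschitz map $g:\R^n\to\R^n$ agrees, outside a set of arbitrarily small Lebesgue measure, with a $C^1$ map of Lipschitz constant at most $C_n\Lip(g)$. Put $\theta=\eta/C_n$.

The total energy is finite. So for small $\delta$ and large $T$, Lemma~\ref{lem:interval} applies on $[0,\delta]$ and on $[T,\infty]$ with exceptional probability $\varepsilon/4$ and with $e^\Theta-1\le\theta$. Let $G$ be the intersection of the two resulting compact sets. On $[\delta,T]$, the trajectories in $G$ stay in a ball on which $v_t$ is uniformly Lipschitz. Hence there is a partition $0=t_0<t_1=\delta<\dots<t_{N-1}=T<t_N=\infty$ such that, on $G$, each increment $X_{t_j}-X_{t_{j-1}}$ is a $\theta$-Lipschitz function of $X_{t_{j-1}}$.

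Extend these functions to $\R^n$ by Kirszbraun's theorem. Since $p_{t_{j-1}}$ is absolutely continuous, the $j$-th extension agrees with a $C^1$ map $g_j$ with $\Lip(g_j)\le\eta$ outside a set of $p_{t_{j-1}}$-mass at most $\varepsilon/(2N)$. Then $\Phi(X_0)=X_\infty$ with probability at least $1-\varepsilon$. For every Borel subset $B$ of $\{x\in\Omega:\Phi(x)=\varphi_{0\to\infty}(x)\}$, injectivity gives $p_Z(\Phi(B))=p_Z(\varphi_{0\to\infty}(B))=p_H(B)$. So the two densities agree almost everywhere on this set.
\end{proof}

\section{Auxiliary Results for Section~\ref{sec:main}}\label{app:aux}

This appendix proves the entropy estimate. We first record that the flow at positive times needs no hypothesis.

\begin{lemma}\label{lem:flow}
For every initial probability measure and all $s,t\in(0,\infty)$, the map $\varphi_{s\to t}$ is a $C^\infty$-diffeomorphism of $\R^n$ with $(\varphi_{s\to t})_\#p_s=p_t$.
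\end{lemma}

\begin{proof}
The function $p_t(x)$ is smooth and positive for $t>0$. Put $z=(x-a(t)\xi_0)/\sigma(t)$, so that $\sigma s_t(x)=-\E[ze^{-|z|^2/2}]/\E[e^{-|z|^2/2}]$. Choose $R$ with $\mathbb P(|\xi_0|\le R)\ge\frac12$. Jensen's inequality gives
\[
\exp\big(\sigma^2|s_t(x)|^2/2\big)\le\frac1{\E[e^{-|z|^2/2}]}\le2\exp\Big(\frac{(|x|+R)^2}{2\sigma^2}\Big).
\]
So $v_t$ has at most linear growth, locally uniformly in $t$, and its flow exists in both time directions. The Fokker--Planck equation reads $\partial_tp_t+\operatorname{div}(p_tv_t)=0$. By Liouville's formula, $p_t(\varphi_{s\to t}(x))\det\nabla\varphi_{s\to t}(x)$ is constant in $t$.
\end{proof}

\subsection{Local Entropy Dissipation}

From now on $\cH<\infty$. For $t\in(0,\infty)$ put
\[
\alpha=e^{-t/4},\qquad\ell=\sqrt{e^{t/2}-1},\qquad u=\log\ell.
\]
We use $u\in\R$ as the time variable, and a prime denotes the derivative in $u$ along a trajectory. We have
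\begin{equation}\label{eq:clock}
\alpha^2=\frac1{1+\ell^2},\qquad\d u=\frac{\d t}{4\alpha^2\ell^2},\qquad\int_\R(\alpha^2\ell)^2\,\d u=\frac12.
\end{equation}
Let $\He_j$ be the Hermite tensors, so that $\He_0=1$, $\He_1(z)=z$ and $\He_2(z)=z\otimes z-I_n$. For $h\in L^1(\gamma)$ and $j\ge0$,
\begin{equation}\label{eq:hermite}
\ell^j\nabla^jP_{t/2}h(x)=\int\He_j(z)\,h\big(\alpha(x+\ell z)\big)\,\d\gamma(z).
\end{equation}
Write $F_t=\sqrt{f_t}$. To each $(t,x)$ we attach the function
\[
g(z)=\frac{F_{t/2}(\alpha(x+\ell z))}{F_t(x)}.
\]
Since $f_t=P_{t/2}f_{t/2}$, the measure $\nu_x=g^2\gamma$ is a probability measure. Define the following functions of $(t,x)$:
\[
k=\int|\nabla g|^2\,\d\gamma,\qquad b=\int(g-1)^2\,\d\gamma,\qquad m=\int z\,\d\nu_x,\qquad c_j=\int\He_j\,g\,\d\gamma,\qquad A=4\alpha^2c_2.
\]
By~\eqref{eq:hermite},
\begin{equation}\label{eq:identities}
k=\frac{\alpha^2\ell^2P_{t/2}(|\nabla F_{t/2}|^2)}{f_t},\qquad m=\ell\nabla\log f_t,\qquad c_j=\frac{\ell^j\nabla^jP_{t/2}F_{t/2}}{F_t},\qquad b=2(1-c_0).
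\end{equation}
In particular, $m$, $c_j$, $b$ and their spatial derivatives are continuous in $(t,x)$. In the new time variable the ODE~\eqref{eq:ode} becomes $X'=w(X)$, where
\begin{equation}\label{eq:w}
w=-2\alpha^2\ell\,m,\qquad\nabla w=-2\alpha^2\Big(\int\He_2\,g^2\,\d\gamma-m\otimes m\Big)=2\alpha^2\big(I_n-\Cov(\nu_x)\big).
\end{equation}
Finally, put $Q(u)=\int k\,p_t\,\d x$. The \emph{energy} of a time interval is the integral of $Q(u)\,\d u$ over it. Upper bounds in terms of $k$ are understood to be trivial wherever $k=\infty$.

\begin{lemma}\label{lem:local}
The following statements hold.
\begin{itemize}
\item[(i)] $b\le2k$, \ $|m|\le2\sqrt k$, \ $|c_1|\le\sqrt k$, \ $|A|\le6\sqrt{\min\{1,b,k\}}$, \ and \ $\ell|\nabla A|+\ell|\nabla b|\le C\sqrt k$.
\item[(ii)] $|\nabla w+A|\le Ck$, \ and \ $\int(\theta\cdot z)^2\,\d\nu_x\le2+16k$ for every unit vector $\theta$.
\item[(iii)] $\nabla w\preceq7\sqrt b\,I_n$.
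\item[(iv)] $\int_\R Q\,\d u\le\cH/4$. Almost every trajectory has finite length, and its endpoints $X_0$ and $X_\infty$ have laws $p_H$ and $p_Z$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $0<c_0\le1$ and $\Var_\gamma(g)=1-c_0^2$. So $\Var_\gamma(g)\le b\le2\Var_\gamma(g)$. The Gaussian Poincar\'e inequality gives $\Var_\gamma(g)\le k$, and Bessel's inequality gives $|c_j|^2\le j!\,\Var_\gamma(g)$ for $j\ge1$. Integration by parts yields $m=2\int g\nabla g\,\d\gamma$, hence $|m|\le2\sqrt k$. The derivative bounds follow from
\[
\ell\nabla c_j=c_{j+1}-\tfrac12c_j\otimes m,
\]
which is a consequence of~\eqref{eq:identities}.

(ii) Put $\psi=g-1$. For a unit vector $\theta$, integration by parts and Young's inequality give
\[
\int(\theta\cdot z)^2\psi^2\,\d\gamma=b+2\int(\theta\cdot z)\,\psi\,\partial_\theta\psi\,\d\gamma\le b+\frac12\int(\theta\cdot z)^2\psi^2\,\d\gamma+2k.
\]
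Thus $\int(\theta\cdot z)^2\psi^2\,\d\gamma\le2b+4k\le8k$. Since $g^2\le2+2\psi^2$, the moment bound follows. Now let $S$ be a matrix with $|S|=1$. Summing the last estimate over the rows of $S$ gives $\int|Sz|^2\psi^2\,\d\gamma\le8k$. Therefore
\[
\Big|\int\langle S,\He_2\rangle\psi^2\,\d\gamma\Big|=2\Big|\int\psi\,(Sz)\cdot\nabla\psi\,\d\gamma\Big|\le2\sqrt8\,k.
\]
Inserting $g^2=1+2\psi+\psi^2$ in~\eqref{eq:w}, we find $\nabla w+A=-2\alpha^2(\int\He_2\,\psi^2\,\d\gamma-m\otimes m)$. Its Frobenius norm is at most $Ck$.

(iii) Fix a unit vector $\theta$. Let $h(z)=\theta\cdot z-d$, where $d$ is chosen so that $\int hg\,\d\gamma=0$. Then $\|h\|_2\ge1$ and $\|h^2\|_2\le\sqrt3\,\|h\|_2^2$. By Cauchy--Schwarz,
\[
\Var_{\nu_x}(\theta\cdot z)^{1/2}\,\|h\|_2\ge\int\theta\cdot(z-m)\,gh\,\d\gamma=\int h^2g\,\d\gamma\ge\big(1-\sqrt{3b}\big)\|h\|_2^2.
\]
Hence $\Var_{\nu_x}(\theta\cdot z)\ge(1-\sqrt{3b})_+^2\ge1-2\sqrt{3b}$. Now use~\eqref{eq:w} and $4\sqrt3\le7$.

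(iv) We use the entropy dissipation inequality
\begin{equation}\label{eq:debruijn}
2\int_0^\infty\|\nabla F_t\|_2^2\,\d t\le\cH.
\end{equation}
To recall its proof, put $\phi(y)=y\log y-y+1\ge0$ and let $h$ be $f$ clipped to $[1/j,j]$. Then $\frac{\d}{\d t}\int\phi(P_th)\,\d\gamma=-2\|\nabla\sqrt{P_th}\|_2^2$ and $\int\phi(h)\,\d\gamma\le\int\phi(f)\,\d\gamma=\cH$. Fatou's lemma gives~\eqref{eq:debruijn} as $j\to\infty$.

By~\eqref{eq:identities} and the invariance of $\gamma$, we have $Q=\alpha^2\ell^2\|\nabla F_{t/2}\|_2^2$. So~\eqref{eq:clock} gives $\int Q\,\d u=\frac14\int_0^\infty\|\nabla F_{t/2}\|_2^2\,\d t\le\cH/4$. Finally,
\[
\E\int_\R|X'|\,\d u\le4\int_\R\alpha^2\ell\sqrt Q\,\d u\le\sqrt{2\cH}.
\]
The endpoints therefore exist almost surely. Their laws are the weak limits of $p_t$.
\end{proof}

\subsection{A Two-Point Inequality}

The next lemma compares the velocity at two arbitrary points. Its error term involves $k$ at these two points only.

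\begin{lemma}\label{lem:twopoint}
Fix $t\in(0,\infty)$ and $x,y\in\R^n$, and put
\[
D=y-x,\qquad\rho=\frac{|D|}\ell,\qquad\kappa=k(x)+k(y),\qquad\chi=\frac1{1+\rho^2},\qquad\omega=\frac\rho{1+\rho^2}.
\]
Then
\[
|w(y)-w(x)+\chi A(x)D|\le C\big(\kappa+\omega\sqrt\kappa\big)|D|.
\]
In particular, $|w(y)-w(x)|\le C(\kappa+\sqrt\kappa)|D|$.
\end{lemma}

\begin{proof}
Suppose first that $\rho\ge1$. Lemma~\ref{lem:local}(i) gives $|w(y)-w(x)|\le C\ell\sqrt\kappa=C\sqrt\kappa\,|D|/\rho$ and $\chi|A(x)|\le6\sqrt\kappa/\rho^2$. Since $\omega\ge1/(2\rho)$, the claim follows.

Now let $\rho<1$. Then $\omega\ge\rho/2$ and $(1-\chi)|A(x)|\le6\rho^2\sqrt\kappa$, so it suffices to prove
\begin{equation}\label{eq:near}
|w(y)-w(x)+A(x)D|\le C(\kappa+\rho\sqrt\kappa)|D|.
\end{equation}
Write $\eta=D/\ell$, so that $|\eta|=\rho$.

\emph{Case $\kappa\le1$.} Put $x_s=x+sD$ for $s\in[0,1]$. For $h\ge0$, a Gaussian shift gives
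\[
e^{s^2\rho^2/2}P_{t/2}h(x_s)=\int e^{s\eta\cdot z}\,h\big(\alpha(x+\ell z)\big)\,\d\gamma(z).
\]
The right-hand side is convex in $s$. Hence $P_{t/2}h(x_s)\le e^{1/2}(P_{t/2}h(x)+P_{t/2}h(y))$. For $h=f_{t/2}$, the same identity and Jensen's inequality give
\[
f_t(x_s)\ge e^{-|m(x)|-1/2}f_t(x)\ge e^{-5/2}f_t(x).
\]
By symmetry, $f_t(x_s)\ge e^{-5/2}f_t(y)$ as well. Applying the upper bound to $h=|\nabla F_{t/2}|^2$ and using~\eqref{eq:identities}, we obtain $k(x_s)\le e^3\kappa$. Lemma~\ref{lem:local} now gives $|(\nabla w+A)(x_s)|\le C\kappa$ and $|A(x_s)-A(x)|\le C\rho\sqrt\kappa$. Integrating along the segment proves~\eqref{eq:near}.

\emph{Case $\kappa>1$.} Let $\tilde\nu$ be the translate of $\nu_y$ by $\eta$. Its mean is $m(y)+\eta$, and $\d\tilde\nu=e^{\eta\cdot z-q}\,\d\nu_x$ for a normalizing constant $q$. Both KL divergences between $\nu_x$ and $\tilde\nu$ are nonnegative, so
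\[
\eta\cdot m(x)\le q\le\eta\cdot(m(y)+\eta).
\]
Thus $|q|\le C\rho\sqrt\kappa$. By Lemma~\ref{lem:local}(ii), both measures have second moment at most $C\kappa$ in every unit direction. Using $|e^r-1|\le|r|(1+e^r)$ and Cauchy--Schwarz, we get for every unit vector $\theta$
\[
\big|\theta\cdot(m(y)+\eta-m(x))\big|\le\int|\theta\cdot z|\,|\eta\cdot z-q|\,\d(\nu_x+\tilde\nu)\le C\rho\kappa.
\]
Hence $|w(y)-w(x)|\le C\kappa|D|$. Since $|A|\le6\le6\kappa$, this proves~\eqref{eq:near}.
\end{proof}

\subsection{The Corrector}

Fix a compact interval $[u_0,u_1]\subset\R$ with energy at most $\cE$, and fix $r\in(0,1/4]$. For a matrix $U$ put
\[
\lambda(U)=\frac5r\Big(\frac{|U|}r-1\Big)_+^2.
\]
Along each trajectory we solve the following matrix ODE backward in time:
\begin{equation}\label{eq:U}
U'=(I_n+U)A+\big(85\,b+\lambda(U)\big)U,\qquad U(u_1)=0.
\end{equation}
The first term will cancel $A$. The term $\lambda(U)U$ keeps $U$ small, and the term $85\,b\,U$ controls its spatial derivative.

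\begin{lemma}\label{lem:corrector}
The solution of~\eqref{eq:U} exists on $[u_0,u_1]$ and satisfies $|U|\le2r$. Moreover,
\[
\E\int_{u_0}^{u_1}\lambda(U)|U|^2\,\d u\le C\cE,
\]
where $C$ does not depend on $r$ or on the interval.
\end{lemma}

\begin{proof}
\emph{Step 1: Size.} If $|U|=2r$, then $\|I_n+U\|\le\frac32$ and $\lambda(U)|U|=10$. Since $|A|\le6$, we get $|U|'\ge-9+10>0$. So the backward solution cannot leave the ball $\{|U|\le2r\}$.

\emph{Step 2: Spatial derivative.} The map $\mathcal R(U)=\lambda(U)U$ is the gradient of a convex $C^2$ function. Its derivative $\mathrm D\mathcal R(U)$ is therefore positive semidefinite. The flow consists of diffeomorphisms, so we may regard $U$ as a function of $(u,x)$, and this function is $C^1$ in $x$. The variational equations for the flow and for~\eqref{eq:U} give, along each trajectory,
\[
(\partial_iU)'=-\sum_j(\partial_iw_j)\,\partial_jU+(\partial_iU)A+85\,b\,\partial_iU+\mathrm D\mathcal R(U)[\partial_iU]+(I_n+U)\,\partial_iA+85\,(\partial_ib)\,U.
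\]
Put $\Gamma=\ell|\nabla U|$. Take the inner product with $\ell^2\partial_iU$, sum over $i$, and recall that $\ell'=\ell$. By Lemma~\ref{lem:local}(i) and~(iii),
\[
\tfrac12(\Gamma^2)'\ge\big(1-7\sqrt b-6\sqrt b+85\,b\big)\Gamma^2-C\sqrt k\,\Gamma\ge\tfrac14\Gamma^2-Ck.
\]
In the last step we used $13\sqrt b\le\frac12+85\,b$. Since $\Gamma(u_1)=0$, integration gives
\begin{equation}\label{eq:Gamma}
\E\int_{u_0}^{u_1}\Gamma^2\,\d u\le C\cE.
\end{equation}

\emph{Step 3: Integration by parts.} We use the $L^2$ bound for the Gaussian divergence~\cite[Proposition~1.3.1]{Nualart}. For a vector field $V$ and a function $h$ in $W^{1,2}(\gamma)$, it gives
\[
\Big|\int V\cdot\nabla h\,\d\gamma\Big|\le\big(\|V\|_2^2+\|\nabla V\|_2^2\big)^{1/2}\|h\|_2.
\]
Apply this to the $i$-th row of a matrix field $S\in W^{1,2}(\gamma)$ and to $\partial_ih$, where $h\in W^{2,2}(\gamma)$. Summing over $i$ with Cauchy--Schwarz yields
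\begin{equation}\label{eq:ibp}
\Big|\int\langle S,\nabla^2h\rangle\,\d\gamma\Big|\le\big(\|S\|_2+\|\nabla S\|_2\big)\|\nabla h\|_2.
\end{equation}

Put $B=(I_n+U)^\top U$ and $N=\sup_u(\E|U(u)|^2)^{1/2}\le2r$. Then $|B|\le\frac32|U|\le1$ and $\ell|\nabla B|\le2\Gamma$. We use~\eqref{eq:ibp} with $S=BF_t$ and $h=P_{t/2}F_{t/2}$. By~\eqref{eq:identities}, $\ell^j\nabla^jh=c_jF_t$ and $\ell\nabla F_t=\frac12mF_t$. So $h\in W^{2,2}(\gamma)$, and
\[
\ell\|\nabla h\|_2\le\sqrt Q,\qquad\|S\|_2\le\tfrac32N,\qquad\ell\|\nabla S\|_2\le2(\E\Gamma^2)^{1/2}+\sqrt Q.
\]
These quantities are finite for almost every $u$. Since $X_t\sim F_t^2\gamma$, we obtain
\[
|\E\langle B,A\rangle|=4\alpha^2\ell^2\Big|\int\langle S,\nabla^2h\rangle\,\d\gamma\Big|\le6\,\alpha^2\ell\,N\sqrt Q+C\big(\E\Gamma^2+Q\big).
\]
By~\eqref{eq:clock} and~\eqref{eq:Gamma},
\begin{equation}\label{eq:cancel}
\int_{u_0}^{u_1}|\E\langle B,A\rangle|\,\d u\le CN\sqrt\cE+C\cE.
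\end{equation}

\emph{Step 4: Energy inequality.} Equation~\eqref{eq:U} gives $\frac12(|U|^2)'\ge\langle B,A\rangle+\lambda(U)|U|^2$. Integrate from $u$ to $u_1$, take expectations and use~\eqref{eq:cancel}. For every $u\in[u_0,u_1]$ we get
\[
\tfrac12\E|U(u)|^2+\E\int_u^{u_1}\lambda(U)|U|^2\le CN\sqrt\cE+C\cE.
\]
Taking the supremum over $u$ in the first term gives $N^2\le C\cE$. The choice $u=u_0$ then proves the lemma.
\end{proof}

\subsection{Distortion on a Time Interval}

\begin{lemma}\label{lem:interval}
Let $[t_0,t_1]\subset[0,\infty]$ have energy $\cE$, let $\varepsilon\in(0,1)$, and put $\Theta=C(\sqrt{\cE/\varepsilon}+\cE/\varepsilon)$. There is a compact set $G$ of trajectories of finite length, with probability at least $1-\varepsilon$, such that for all $X,Y\in G$ and $s,t\in[t_0,t_1]$,
\[
|(Y_t-X_t)-(Y_s-X_s)|\le(e^\Theta-1)|Y_s-X_s|.
\]
If in addition $s,t\in(0,\infty)$, then $|\nabla\varphi_{s\to t}(X_s)-I_n|\le e^\Theta-1$.
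\end{lemma}

\begin{proof}
If $\cE=0$, the velocity vanishes on the interval and there is nothing to prove. Otherwise put $r=\min\{1/4,\sqrt{\cE/\varepsilon}\}$. We first work on a compact subinterval of $(t_0,t_1)$, written as $[u_0,u_1]$ in the variable $u$. With the corrector of Lemma~\ref{lem:corrector}, define for each trajectory
\[
Z=\int_{u_0}^{u_1}\big(k+\lambda(U)|U|^2\big)\,\d u,\qquad\text{so that}\qquad\E Z\le C\cE.
\]
Since $\lambda(U)=0$ for $|U|\le r$, we have $\lambda(U)|U|\le\lambda(U)|U|^2/r$.

\emph{Step 1: Time spent at distance comparable to $\ell$.} Let $X\ne Y$ be trajectories with $Z<\infty$. We use the notation of Lemma~\ref{lem:twopoint} with $D=Y-X$, which never vanishes. We have
\[
\chi'=2\omega^2\big(1-(\log|D|)'\big),\qquad|(\log|D|)'|\le C(\kappa+\sqrt\kappa).
\]
Since $\omega\le\frac12$, Young's inequality gives $|\chi'-2\omega^2|\le\omega^2+C\kappa$. Thus $\omega^2\le\chi'+C\kappa$ and $|\chi'|\le3\omega^2+C\kappa$. As $0\le\chi\le1$, it follows that
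\begin{equation}\label{eq:transition}
\int_{u_0}^{u_1}\big(\omega^2+|\chi'|\big)\,\d u\le C+C\int_{u_0}^{u_1}\kappa\,\d u.
\end{equation}

\emph{Step 2: The corrected difference.} Evaluate $U$, $A$ and $b$ along $X$, and put $V=(I_n+\chi U)D$. Then
\begin{equation}\label{eq:VD}
|D|\le2|V|,\qquad|V-D|\le2r|D|\le4r|V|.
\end{equation}
By Lemma~\ref{lem:twopoint}, $D'=-\chi AD+E$ with $|E|\le C(\kappa+\omega\sqrt\kappa)|D|$. Using~\eqref{eq:U} and $\chi(1-\chi)=\omega^2$, we find
\[
V'=\chi'\,UD+\omega^2\,UAD+\chi\big(85\,b+\lambda(U)\big)UD+(I_n+\chi U)E.
\]
We have $b\le2\kappa$, $|A|\le6\sqrt\kappa$ and $\omega\sqrt\kappa\le r\omega^2+\kappa/r$. Hence
\[
\frac{|V'|}{|V|}\le C\Big(r|\chi'|+r\omega^2+\frac{\kappa+\lambda(U)|U|^2}r\Big).
\]
By~\eqref{eq:transition}, the integral of the right-hand side is at most
\[
\Theta_0=C\Big(r+\frac{Z(X)+Z(Y)}r\Big).
\]
Gr\"onwall's lemma gives $|V(u)-V(\tilde u)|\le(e^{\Theta_0}-1)|V(\tilde u)|$ for all $u,\tilde u\in[u_0,u_1]$, in either order.

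For vectors $y_1,y_2,y_3$, the bounds $|y_1-y_2|\le(e^{\theta_1}-1)|y_2|$ and $|y_2-y_3|\le(e^{\theta_2}-1)|y_3|$ imply $|y_1-y_3|\le(e^{\theta_1+\theta_2}-1)|y_3|$. Combining this with~\eqref{eq:VD}, we obtain
\begin{equation}\label{eq:Dfinal}
|D(u)-D(\tilde u)|\le\big(e^{\Theta_0+6r}-1\big)|D(\tilde u)|.
\end{equation}

\emph{Step 3: The Jacobian.} Along $X$, let $J$ solve $J'=\nabla w\,J$ with $J(\tilde u)=I_n$. Put $\Pi=(I_n+U)J(I_n+U(\tilde u))^{-1}$. Then $\Pi(\tilde u)=I_n$ and $\Pi'=S\Pi$, where
\[
S=\Big((I_n+U)(A+\nabla w)+\big(85\,b+\lambda(U)\big)U\Big)(I_n+U)^{-1}.
\]
Lemma~\ref{lem:local} gives $|S|\le C(k+\lambda(U)|U|)$. Since $|\Pi'|\le|S|(1+|\Pi-I_n|)$, we get $1+|\Pi-I_n|\le e^{CZ(X)/r}$. The function $P\mapsto1+|P-I_n|$ is submultiplicative on matrices. It is at most $1+2r$ at $I_n+U$ and at most $1+4r$ at $(I_n+U)^{-1}$. Therefore
\begin{equation}\label{eq:Jfinal}
1+|J-I_n|\le\exp\big(6r+CZ(X)/r\big).
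\end{equation}

By Markov's inequality, $Z\le C\cE/\varepsilon$ with probability at least $1-\varepsilon/4$. On this event, our choice of $r$ makes the exponents in~\eqref{eq:Dfinal} and~\eqref{eq:Jfinal} at most $\Theta$.

\emph{Step 4: One set for all times.} Exhaust $(t_0,t_1)$ by increasing compact intervals, and let $G_i$ be the event just obtained for the $i$-th interval. A subsequence of the indicators $\mathbf 1_{G_i}$ converges weakly in $L^2(p_1)$ to a function $h$ with $0\le h\le1$ and $\E h\ge1-\varepsilon/4$. By Mazur's lemma, there are convex combinations $h_j$ of $\{\mathbf 1_{G_i}:i\ge j\}$ that converge to $h$ almost surely. The event $G_*=\{\lim_jh_j>\frac12\}$ has probability at least $1-\varepsilon/2$.

If $X,Y\in G_*$, then $h_j(X)+h_j(Y)>1$ for all large $j$. So $X$ and $Y$ lie in a common $G_i$ for arbitrarily large $i$. Both estimates therefore hold on $G_*$ for all $s,t\in(t_0,t_1)$. After discarding the trajectories of infinite length, they extend by continuity to the endpoints allowed in the statement. By inner regularity, the remaining set contains a compact set $G$ of probability at least $1-\varepsilon$.
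\end{proof}

\end{document}
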